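\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{s_{\mathrm{g}}}
\newcommand{\sL}{s_{\mathrm{L}}}
\newcommand{\gm}{\mathbin{\#}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Hardness of Certifying Convexity in Discrete Time Covariance Steering with Wasserstein Terminal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask how good an efficiently checkable convexity condition can be for discrete time Gaussian covariance steering with a squared Wasserstein terminal cost. We use the setting of Balci, Halder and Bakolas, who gave a sufficient condition in the L\"owner order for nondegenerate noise and a transformed state history feedback gain. We compare conditions with the \emph{convexity radius}, the largest dilation of the target distribution for which the performance index is convex. Let $n$ be the state dimension and $m\geq1$ the rank of the last input matrix. The L\"owner condition can underestimate the radius by an unbounded factor. We give a closed form condition that loses at most the factor $n/m$, and this constant is sharp. Our main result is a matching lower bound: for fixed rational $0\leq\theta<1$ and $0<\varepsilon<1-\theta$, it is NP-hard to approximate the radius within $n^{1-\varepsilon}/m$ on systems with $m=\lceil n^{\theta}\rceil$. In particular, deciding convexity is coNP-hard, both for a horizon of one step and for controllable time-varying systems with one input. The hard instances have polynomial bit length but exponentially large condition numbers, and we show that a gap of this size requires such ill conditioning unless $\mathrm{P}=\mathrm{NP}$.
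\end{abstract}

\section{Introduction}
In this work, we study the problem of recognizing when a covariance steering objective is convex. The control task is to bring the state of a discrete time Gaussian linear system near a desired normal distribution, at a cost equal to the control energy plus a multiple of the squared Wasserstein distance at the final time. With state history feedback and a standard transformation of the gain, this cost is a difference of convex functions \cite{BB20}. Balci, Halder and Bakolas \cite{BHB} showed that it can be nonconvex, and that its Hessian is positive definite at every gain whose terminal covariance dominates the desired covariance \cite[Theorem 2]{BHB}. To certify convexity, this condition has to hold at all gains. We determine how much can be gained by replacing it with any other test that runs in polynomial time.

\textit{Literature review:} Covariance control goes back to \cite{HS}; finite-horizon versions are treated in \cite{CGP,Bak}. The Wasserstein terminal cost was introduced in continuous time in \cite{HW} and in discrete time in \cite{BB20}. After \cite{BHB}, Balci and Bakolas \cite{BB22} recast the problem as a semidefinite program in different variables. They also remarked that the condition of \cite{BHB} cannot be checked before the problem is solved. Existence, uniqueness and a semidefinite formulation for a hard terminal constraint were obtained in \cite{LRT}, and the reachable covariances were characterized in \cite{LT}. These later works do not decide when the objective of \cite{BB20,BHB} is convex, and we know of no earlier approximation guarantee or complexity bound for that question.

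The closest complexity result is that of Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{AOPT}, who proved that deciding convexity of quartic polynomials is strongly NP-hard. Their reduction does not apply to the structured objective considered here. Measuring the conservatism of a tractable condition by a scale factor follows the practice of robust optimization \cite{BN}. Our reduction starts from the hardness of independent set \cite{Has,Zuc}. It passes through counting satisfied linear equations, a problem whose inapproximability was studied in \cite{AK,FR}, and it amplifies the gap by taking tuples of constraints, as is usual there. Our use of widely separated scales was suggested by the convergence of anisotropic optimal transport to the Knothe map \cite{CGS}.

\textit{Main contributions:} Assume that the initial state and the noise are nondegenerate. Let $n$ be the state dimension and $m\geq1$ the rank of the last input matrix. Let $s^\star$ be the largest $s$ for which the objective is convex when the desired covariance $S_d$ is replaced by $s^2S_d$.

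First, we give a closed form quantity $\sg$ with $\sg\leq s^\star\leq(n/m)\,\sg$. It improves on the L\"owner condition, by an unbounded factor already for $n=2$. The constant $n/m$ is sharp for every $n$ and $m$. We also determine, up to absolute constants, how the worst ratio $s^\star/\sg$ depends on the conditioning of the data (Theorem \ref{thm:upper} and Example \ref{ex:sharp}).

Second, we show that on systems with $m=\lceil n^\theta\rceil$, for any fixed rational $\theta\in[0,1)$, no polynomial-time test improves the factor $n/m$ by a fixed power of $n$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard} and Corollary \ref{cor:tests}). The reduction uses exponentially ill-conditioned data of polynomial bit length. Thus the optimal cost is the value of a semidefinite program, while it is coNP-hard to decide whether the objective is convex in the gain.

\textit{Outline of the paper:} Section \ref{s:prelim} lists the known results that we use. Section \ref{s:problem} states the problem and expresses $s^\star$ through optimal transport maps. Sections \ref{s:upper} and \ref{s:lower} contain the closed form condition and the lower bound. Section \ref{s:conclusion} closes with open questions, and the Appendix proves two matrix lemmas.

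\section{Preliminaries}\label{s:prelim}
\subsubsection*{Notations}
The symbols $\succeq$ and $\succ$ refer to the L\"owner order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The standard basis vectors are $e_j$, and $\bm1$ is the vector of ones.

\subsubsection*{Matrix geometric mean}
For $A,B\succ0$, let $A\gm B:=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. We use the following facts; see \cite[Ch. 4]{Bh} and \cite[Sec. 2]{BJL}. The matrix $A\gm B^{-1}$ is the unique positive definite solution of $XBX=A$. In the L\"owner order,
\begin{equation}\label{eq:max}
A\gm B=\max\left\{X=X\T:\begin{bmatrix}A&X\\X&B\end{bmatrix}\succeq0\right\}.
\end{equation}
The mean is monotone in each argument and commutes with inversion and with invertible congruences. Also, $(s^2A)\gm B=s(A\gm B)$ for $s>0$.

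For $S_d,\Sigma\succ0$, define
\[
M(\Sigma):=S_d\gm\Sigma^{-1},\qquad \phi(\Sigma):=2\trace\big((S_d^{1/2}\Sigma S_d^{1/2})^{1/2}\big).
\]
The matrix $M(\Sigma)$ is the optimal transport map from $\mathcal N(0,\Sigma)$ to $\mathcal N(0,S_d)$, and it is nonincreasing in $\Sigma$. By \cite[Theorem 2(i)]{BJL} and its proof,
\begin{equation}\label{eq:var}
\phi(\Sigma)=\min_{X\succ0}\trace(X\Sigma+X^{-1}S_d),
\end{equation}
and the minimum is attained at $X=M(\Sigma)$. Since $\phi$ is smooth, it follows that $\nabla\phi(\Sigma)=M(\Sigma)$.

\subsubsection*{Kantorovich inequality}
If $\Delta\succ0$ has condition number at most $\exp(2b)$, then for all $y$ (see \cite[Sec. 7.4]{HJ}),
\begin{equation}\label{eq:kant}
\sqrt{(y\T\Delta y)(y\T\Delta^{-1}y)}\leq\|y\|^2\cosh b.
\end{equation}

\subsubsection*{Independent sets}
Let $\alpha$ denote the largest size of an independent set in a simple graph on $q$ vertices. We use the theorem of H\aa stad \cite{Has}, derandomized by Zuckerman \cite{Zuc}, in its gap form. For every fixed $\beta\in(0,1/2)$, there is a deterministic polynomial-time reduction that maps satisfiable Boolean formulas to graphs with $\alpha\geq q^{1-\beta}$, and unsatisfiable ones to graphs with $\alpha\leq q^{\beta}$. All our complexity statements refer to rational data written in binary.

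\section{Problem Set up}\label{s:problem}
Consider the system
\[
x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N-1,
\]
with $x_k\in\R^n$ and $u_k\in\R^{n_u}$. The vectors $x_0\sim\mathcal N(\mu_0,S_0)$ and $w_k\sim\mathcal N(0,S_w)$ are mutually independent. Given $\lambda>0$, the cost is
\[
\mathbb E\sum_{k=0}^{N-1}\|u_k\|^2+\lambda\,W_2^2\big(\mathrm{Law}(x_N),\mathcal N(\mu_d,S_d)\big).
\]
Throughout, $S_0,S_w,S_d\succ0$, each $G_k$ has full row rank, and $B_{N-1}\neq0$. We set
\[
m:=\rank B_{N-1},\qquad R:=G_{N-1}S_wG_{N-1}\T\succ0.
\]
Let $\Phi(k,t):=A_{k-1}\cdots A_t$ and $\Phi(t,t):=I$. For $0\leq t<N$, let
\[
H_t:=\begin{bmatrix}\Phi(N,t+1)B_t&\Phi(N,t+2)B_{t+1}&\cdots&B_{N-1}\end{bmatrix}.
\]
The system is controllable over the horizon when $H_0H_0\T\succ0$.

In the parametrization of \cite{BB20,BHB}, the stacked input is a feedforward vector plus $\bm\Theta$ times the centered uncontrolled state trajectory. The gain $\bm\Theta\in\R^{Nn_u\times(N+1)n}$ is causal, meaning that its block $(k,t)$ vanishes for $t>k$. The feedforward vector contributes a separate strongly convex quadratic term, which we omit. The rest of the cost is
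\begin{equation}\label{eq:J}
J(\bm\Theta)=\trace(\bm\Theta\tilde S\bm\Theta\T)+\lambda\big(\trace(\Sigma+S_d)-\phi(\Sigma)\big),\qquad
\Sigma=(\bm F+H_0\bm\Theta)\tilde S(\bm F+H_0\bm\Theta)\T.
\end{equation}
Here $\tilde S$ is the covariance of the uncontrolled trajectory, $\bm F=[0,\dots,0,I]$, and $\Sigma$ is the terminal covariance. Convexity of $J$ always means convexity on the subspace of causal gains.

We simplify \eqref{eq:J} by a linear change of variables. Choose square matrices $L_t$ with $L_0L_0\T=S_0$ and $L_tL_t\T=G_{t-1}S_wG_{t-1}\T$ for $1\leq t\leq N$. Then $\tilde S=\bm L\bm L\T$, where $\bm L$ is the invertible block lower triangular matrix with blocks $\Phi(k,t)L_t$ for $k\geq t$. The map $\bm\Theta\mapsto V:=\bm\Theta\bm L$ is a linear bijection of the causal subspace, so it preserves convexity and strong convexity. Let $V_t\in\R^{(N-t)n_u\times n}$ be the unconstrained part of block column $t$ of $V$. Then
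\begin{equation}\label{eq:Sigma}
\Sigma(V)=R+\sum_{t=0}^{N-1}Z_tZ_t\T,\qquad Z_t:=\Phi(N,t)L_t+H_tV_t.
\end{equation}
We denote the set of all these covariances by $\mathcal S$; compare \cite[Theorem 2]{LT}. When $S_d$ is replaced by $s^2S_d$ with $s>0$, the objective becomes
\begin{equation}\label{eq:Js}
J_s(V)=\sum_{t=0}^{N-1}\|V_t\|_{\mathrm F}^2+\lambda\big(\trace(\Sigma(V)+s^2S_d)-s\,\phi(\Sigma(V))\big).
\end{equation}
Thus $J=J_1$. The \emph{convexity radius} is
\[
s^\star:=\sup\{s>0: J_s\text{ is convex}\}.
\]
To describe it, define
\[
\Lambda:=I-(I+\lambda H_0H_0\T)^{-1},\qquad \rho(\Sigma):=\|\Lambda^{1/2}M(\Sigma)\Lambda^{1/2}\|.
\]
Note that $0\preceq\Lambda\prec I$ and $\Lambda\neq0$. Every $\Sigma\in\mathcal S$ satisfies $\Sigma\succeq R$, and hence $0<\rho(\Sigma)\leq\rho(R)$.

\begin{proposition}\label{prop:radius}
We have $1/s^\star=\sup_{\Sigma\in\mathcal S}\rho(\Sigma)$. The function $J_s$ is convex if and only if $s\leq s^\star$, and it is strongly convex if $s<s^\star$.
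\end{proposition}
\begin{proof}
Let $\bar\rho$ be the supremum, and set
\[
E:=I+\lambda H_0\T H_0,\qquad Q(\Sigma):=E-s\lambda H_0\T M(\Sigma)H_0.
\]
Since $\lambda H_0E^{-1}H_0\T=\Lambda$, the smallest eigenvalue of $E^{-1/2}Q(\Sigma)E^{-1/2}$ is $1-s\rho(\Sigma)$.

Suppose $s\bar\rho\leq1$. Then $Q(\Sigma')\succeq(1-s\bar\rho)I$ for all $\Sigma'\in\mathcal S$. For $\Sigma\in\mathcal S$, the minimum in \eqref{eq:var} may be restricted to $X=M(\Sigma')$ with $\Sigma'\in\mathcal S$. Substituting in \eqref{eq:Js} expresses $J_s$ as a pointwise maximum of quadratic functions of $V$, indexed by $\Sigma'$. The quadratic part of each is $\sum_t\trace(V_t\T Q_tV_t)$, where
\[
Q_t=I+\lambda H_t\T\big(I-sM(\Sigma')\big)H_t
\]
is a principal submatrix of $Q(\Sigma')$. Therefore $J_s(V)-(1-s\bar\rho)\|V\|_{\mathrm F}^2$ is convex.

Suppose $s\bar\rho>1$. Choose $V$ and $v$ with $v\T Q(\Sigma(V))v<0$. Since $Z_0$ is square and $H_0\neq0$, there are a unit vector $f$ and a vector $y$ with $Z_0f=H_0y$. For $\zeta\in\R$, replace $V_0$ by $V_0+(\zeta v-y)f\T$. Then $Z_0$ becomes $Z_0(I-ff\T)+\zeta H_0vf\T$, and the terminal covariance becomes
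\[
\Sigma'+\zeta^2H_0vv\T H_0\T,\qquad\text{where }\Sigma':=\Sigma(V)-Z_0ff\T Z_0\T\in\mathcal S.
\]
Since $\nabla\phi=M$, the second derivative of $J_s$ along this line at $\zeta=0$ is $2v\T Q(\Sigma')v$. It is negative, because $\Sigma'\preceq\Sigma(V)$ implies $Q(\Sigma')\preceq Q(\Sigma(V))$. Hence $J_s$ is not convex.
\end{proof}

\section{A Closed Form Condition for Convexity}\label{s:upper}
Proposition \ref{prop:radius} and the bound $\rho(\Sigma)\leq\rho(R)$ give
\begin{equation}\label{eq:sg}
s^\star\geq\sg:=\big\|\Lambda^{1/2}(S_d\gm R^{-1})\Lambda^{1/2}\big\|^{-1}.
\end{equation}
So $\sg\geq1$ certifies convexity of $J$ directly from the data. Computing $\sg$ takes matrix inverses, square roots and one largest eigenvalue, and can be done to any prescribed relative accuracy in polynomial time.

The quality of \eqref{eq:sg} rests on the following observation. If $U\in\R^{n\times j}$ and $U\T B_{N-1}$ has rank $j$, then so does every $U\T H_t$. We can therefore choose the $V_t$ in \eqref{eq:Sigma} so that $U\T Z_t=0$ for all $t$. Thus
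\begin{equation}\label{eq:cancel}
\rank(U\T B_{N-1})=j\quad\Longrightarrow\quad U\T\Sigma U=U\T RU\ \text{ for some }\Sigma\in\mathcal S.
\end{equation}
For $j\leq m$, the rank condition fails only on a proper algebraic subset of $\R^{n\times j}$, so it holds on a dense set.

\subsection{Comparison with the L\"owner condition}
Let $\sL$ be the largest $s$ for which the condition of \cite[Theorem 2]{BHB} holds at every gain, that is, $\Sigma\succeq s^2S_d$ for all $\Sigma\in\mathcal S$. By \eqref{eq:cancel} with $j=1$ and by density, this requirement is equivalent to $R\succeq s^2S_d$. It implies $sM(R)\preceq R\gm R^{-1}=I$. Since $\Lambda\prec I$, we obtain $\sL<\sg$.

\begin{example}(\textbf{Unbounded loss of the L\"owner condition})
Let $n=2$, $R=\diag(1,\eta^2)$ with $\eta>0$, and $S_d=XRX$ with $X=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Then $M(R)=X$, so $\sg\geq1/3$ whatever the remaining data are. The $(2,2)$ entry of $S_d$ exceeds $1$, so $\sL\leq\eta$.
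\end{example}

\subsection{The approximation ratio}
Let $U$ have full column rank and at most $m$ columns. We claim that for every $v\in\R^n$,
\begin{equation}\label{eq:subspace}
\sup_{\Sigma\in\mathcal S}v\T M(\Sigma)v\geq v\T U\big((U\T S_d^{-1}U)\gm(U\T RU)\big)^{-1}U\T v.
\end{equation}
For $U$ satisfying the rank condition in \eqref{eq:cancel}, this follows from Lemma \ref{lem:compress} in the Appendix. The right-hand side is continuous in $U$, so density gives the general case. A suitable choice of $U$ yields the following result.

\begin{theorem}\label{thm:upper}(\textbf{Quality of the closed form condition})
Let $\nu$ be the number of distinct eigenvalues of $RS_d$, and let $\kappa$ be the ratio of the largest to the smallest. Then
\[
1\leq\frac{s^\star}{\sg}\leq\min\left\{\max\Big\{1,\frac{\nu}{m}\Big\},\ 2+\frac{\ln\kappa}{2m}\right\}\leq\frac nm.
\]
In particular, $s^\star=\sg$ whenever $\nu\leq m$.
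\end{theorem}
\begin{proof}
Write $M(R)^{1/2}RM(R)^{1/2}=O\Delta O\T$ with $O$ orthogonal and $\Delta$ diagonal, and let $P:=M(R)^{1/2}O$. Using $M(R)RM(R)=S_d$, we get
\[
PP\T=M(R),\qquad P\T RP=\Delta,\qquad P\T S_d^{-1}P=\Delta^{-1}.
\]
In particular, $RS_d$ is similar to $\Delta^2$.

Partition the coordinates into $k\geq m$ groups, some possibly empty, such that the entries of $\Delta$ within a group have ratio at most $\exp(2b)$. Given $v\neq0$, split $y:=P\T v$ accordingly as $y_1+\dots+y_k$. Keep $m$ pieces of largest norm, discard any of these that vanish, and let $U$ have the corresponding columns $Py_i$. The pieces have disjoint supports, so $U\T RU$ and $U\T S_d^{-1}U$ are diagonal. By \eqref{eq:subspace} and \eqref{eq:kant},
\[
\sup_{\Sigma\in\mathcal S}v\T M(\Sigma)v
\geq\sum_{i\text{ kept}}\frac{\|y_i\|^4}{\sqrt{(y_i\T\Delta y_i)(y_i\T\Delta^{-1}y_i)}}
\geq\frac{m\,\|y\|^2}{k\cosh b}=\frac{m}{k\cosh b}\,v\T M(R)v.
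\]
Taking $v=\Lambda^{1/2}f$ and maximizing over unit vectors $f$ gives $s^\star/\sg\leq(k/m)\cosh b$.

Grouping equal entries of $\Delta$ allows $k=\max\{m,\nu\}$ and $b=0$. Alternatively, since the logarithms of these entries span an interval of length $\frac12\ln\kappa$, we may take $k=\max\{m,\lceil\frac14\ln\kappa\rceil\}$ and $b=1$. Then $k/m\leq1+(\ln\kappa)/(4m)$, and $\cosh1<2$.
\end{proof}

The next example and the next section both use the graded matrix
\begin{equation}\label{eq:D}
D:=\diag(\delta^2,\delta^4,\dots,\delta^{2n}),\qquad0<\delta<1.
\end{equation}

\begin{example}\label{ex:sharp}(\textbf{Sharpness of Theorem \ref{thm:upper}})
Fix $n\geq2$, $1\leq m\leq n$ and $\delta$. For $\eta>0$, take
\[
N=1,\quad\lambda=1,\quad A_0=I,\quad B_0=[\bm1,\eta e_2,\dots,\eta e_m],\quad S_0=\eta^{-2}I,\quad R=S_d=D.
\]
Then $\kappa=\delta^{-4(n-1)}$ and $M(R)=I$. As $\eta\to0$, we have $\Lambda\to\bm1\bm1\T/(n+1)$, and so $1/\sg\to n/(n+1)$.

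Let $\Sigma\in\mathcal S$ and $M:=M(\Sigma)$. Since $u\T\Sigma u\geq\eta^{-2}\|u\|^2$ on $\ker B_0\T$, at least $n-m$ eigenvalues of $\Sigma$ are $\eta^{-2}$ or more. Also $M\preceq I\gm\Sigma^{-1}=\Sigma^{-1/2}$. Hence $M$ is within $\eta$, in spectral norm, of a matrix of rank at most $m$. The matrix $K:=D^{1/2}MD^{-1/2}$ is then within $\eta\delta^{-n}$ of such a matrix, and $\|K\|\leq1$ by Lemma \ref{lem:graded}(i) in the Appendix. Therefore $\|K\|_*\leq m+n\eta\delta^{-n}$. The sum along any superdiagonal of $K$ is the trace of $K$ times a shift matrix, so it is at most $\|K\|_*$. It follows that
\[
\bm1\T M\bm1=\trace K+2\sum_{k\geq1}\delta^k\sum_jK_{j,j+k}\leq\frac{1+\delta}{1-\delta}\,(m+n\eta\delta^{-n}).
\]
Since $M\preceq I$, the difference $\rho(\Sigma)-\bm1\T M\bm1/(n+1)$ tends to zero with $\eta$, uniformly in $\Sigma$. By Proposition \ref{prop:radius},
\[
\liminf_{\eta\to0}\frac{s^\star}{\sg}\geq\frac nm\cdot\frac{1-\delta}{1+\delta}=\frac nm\tanh\frac{\ln\kappa}{8(n-1)}.
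\]
Letting $\delta\to0$ shows that $n/m$ cannot be lowered. Moreover, $\tanh x\geq\frac12\min\{1,x\}$ and $s^\star/\sg\geq1$. So for given $n,m,\kappa$, the worst value of $s^\star/\sg$ is within absolute constant factors of $\min\{n,m+\ln\kappa\}/m$.
\end{example}

\section{A Matching Lower Bound}\label{s:lower}
Example \ref{ex:sharp} limits one particular test. To limit all efficient tests, we encode a graph in a system. The mechanism is Lemma \ref{lem:graded}. If the target is $D$ and the terminal covariance is comparable to $D+zz\T$, with $z=(\delta^{-1},a_1,\dots,\delta^{-1},a_p)\T$, then the transport map is nearly diagonal. Its diagonal entry $2i$ is of order one when $|a_i|\leq1$, and is small when $|a_i|$ is much larger than $1+\delta^2\|a\|_\infty$. We will make $a$ an affine function of the gain. The supremum in Proposition \ref{prop:radius} then counts how many affine equations can be nearly satisfied at once.

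Fix rational $\theta\in[0,1)$ and $\varepsilon\in(0,1-\theta)$. Fix an even integer $\ell\geq4/\varepsilon$, with $\ell\theta\geq2$ if $\theta>0$. Given a graph on the vertices $1,\dots,q$ with independence number $\alpha$, define
\begin{gather*}
p:=q^\ell,\qquad n:=2p,\qquad m:=\lceil n^\theta\rceil,\qquad\bar m:=\max\{m,q+1\},\\
r:=\bar m+q,\qquad\tau:=20pr^2,\qquad\delta:=\tau^{-pr-1}.
\end{gather*}
Graphs of bounded size can be handled by enumeration, so we assume that $q$ is large enough for
\begin{equation}\label{eq:large}
q>320,\qquad2\bar m+14q^2<p,\qquad m<n^{1-\varepsilon}.
\end{equation}
Note that $\bar m=m$ if $\theta>0$, and $m=1$ if $\theta=0$.

\subsection{From a graph to affine equations}
For $\xi=(\xi_0,\dots,\xi_{\bar m-1})\T$, define the vector
\[
\omega(\xi):=(\xi_0,\ \xi_1,\dots,\xi_q,\ \xi_1-1,\dots,\xi_q-1,\ \xi_{q+1},\dots,\xi_{\bar m-1})\T\in\R^r,
\]
with entries indexed by $j=0,\dots,r-1$. It is never zero, because $\omega_1-\omega_{q+1}=1$.

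Number the ordered $\ell$-tuples of vertices, with repetitions allowed, by $i=1,\dots,p$. Call the index $j$ \emph{active} for $i$ in the following three cases:
\begin{itemize}
\item $j=0$ or $j>2q$;
\item $j=q+v$ for a vertex $v$ of tuple $i$;
\item $1\leq j\leq q$ and $j$ is adjacent to a vertex of tuple $i$.
\end{itemize}
Define the $p\times r$ matrix $\Psi=(\psi_{ij})$ and the affine map $a$ by
\[
\psi_{ij}:=\begin{cases}\tau^{ij}&\text{if $j$ is active for $i$},\\ \tau^{ij-pr}&\text{otherwise},\end{cases}
\qquad a(\xi):=\Psi\omega(\xi).
\]
All entries of $\Psi$ lie in $[\tau^{-pr},\tau^{pr}]$, and the inactive ones are at most $1/\tau$. The inactive entries are kept positive because convexity concerns all gains, including arbitrarily large ones. The next lemma uses the familiar idea behind Newton polygons: a sum can cancel only where two of its terms are comparable.

\begin{lemma}\label{lem:isolate}
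For every nonzero $\omega\in\R^r$, all but at most $2\bar m+14q^2$ indices $i$ satisfy
\begin{equation}\label{eq:isolate}
|(\Psi\omega)_i|\geq\tfrac12\max_j\psi_{ij}|\omega_j|.
\end{equation}
\end{lemma}
\begin{proof}
Call $j$ \emph{leading} for $i$ if $\psi_{ij}|\omega_j|$ exceeds $1/(2r)$ times the maximum in \eqref{eq:isolate}. If only one index is leading, then \eqref{eq:isolate} holds by the triangle inequality. For every other $i$, choose two leading indices $j<j'$ and give $i$ a label as follows. If $j'>2q$, the label records $j$ and whether $j$ is active for $i$. If $j'\leq2q$, it records both $j$ and $j'$, and whether each is active for $i$. The number of labels is at most
\[
2r+4\binom{2q+1}{2}=2\bar m+8q^2+6q\leq2\bar m+14q^2.
\]
Suppose that $i<i'$ have the same label, and let $j<j'$ be the pair chosen for $i$. Then $j$ is leading for $i'$. Each of $j,j'$ is active for $i'$ exactly when it is active for $i$; here we use that indices above $2q$ are always active. Therefore
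\[
\frac{\psi_{i'j'}|\omega_{j'}|}{\psi_{i'j}|\omega_j|}
=\tau^{(i'-i)(j'-j)}\,\frac{\psi_{ij'}|\omega_{j'}|}{\psi_{ij}|\omega_j|}>\frac{\tau}{2r}\geq2r.
\]
So $j$ is not leading for $i'$, a contradiction. Thus each label is used at most once.
\end{proof}

\subsection{From affine equations to transport maps}
Let $D$ be as in \eqref{eq:D}, and define the following vectors in $\R^n$:
\[
z(\xi):=\big(\delta^{-1},a_1(\xi),\dots,\delta^{-1},a_p(\xi)\big)\T,\qquad h:=(0,1,\dots,0,1)\T.
\]

\begin{proposition}\label{prop:count}
For $\hat\Sigma\succeq D$, write $\hat M:=D\gm\hat\Sigma^{-1}$.
\begin{enumerate}
\item[(i)] If $\hat\Sigma\succeq D+z(\xi)z(\xi)\T$ for some $\xi\in\R^{\bar m}$, then $h\T\hat Mh\leq\alpha^\ell+2\bar m+14q^2+2$.
\item[(ii)] There is $\xi\in\R^{\bar m}$ such that $h\T\hat Mh\geq\alpha^\ell/3-1$ whenever $D\preceq\hat\Sigma\preceq2D+z(\xi)z(\xi)\T$.
\end{enumerate}
\end{proposition}
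\begin{proof}
By Lemma \ref{lem:graded}(i), the diagonal entries of $\hat M$ lie in $[0,1]$, and
\begin{equation}\label{eq:offdiag}
\Big|h\T\hat Mh-\sum_{i=1}^p\hat M_{2i,2i}\Big|\leq p^2\delta^2\leq1.
\end{equation}

(i) Write $\omega=\omega(\xi)$ and $a=a(\xi)$. Let $\mathcal I$ be the set of vertices $v$ such that $\xi_v>1/2$ and $\xi_{v'}\leq1/2$ for all neighbors $v'$ of $v$. This set is independent, so at most $\alpha^\ell$ tuples lie in $\mathcal I^\ell$.

Consider an index $i$ that satisfies \eqref{eq:isolate} and whose tuple contains a vertex $v\notin\mathcal I$. Either $|\omega_{q+v}|\geq1/2$, or $\omega_{v'}>1/2$ for a neighbor $v'$ of $v$. In both cases an active index $j\geq1$ has $|\omega_j|\geq1/2$, and \eqref{eq:isolate} gives $|a_i|\geq\tau/4$. It also gives $|a_i|\geq\frac12\tau^{-pr}\|\omega\|_\infty$, whereas $\|a\|_\infty\leq r\tau^{pr}\|\omega\|_\infty$. Hence
\[
\delta^2\|a\|_\infty\leq2r\tau^{-2}|a_i|\leq|a_i|/\tau.
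\]
Lemma \ref{lem:graded}(ii) now yields $\hat M_{2i,2i}\leq20/\tau\leq1/p$. These indices contribute at most $1$ in total to the sum in \eqref{eq:offdiag}. By Lemma \ref{lem:isolate}, there are at most $\alpha^\ell+2\bar m+14q^2$ other indices, and each contributes at most $1$.

(ii) Let $\mathcal I$ be an independent set of size $\alpha$. Put $\xi_v=1$ for $v\in\mathcal I$, and set all other entries of $\xi$ to zero. Then $\|\omega(\xi)\|_\infty\leq1$. If tuple $i$ lies in $\mathcal I^\ell$, then $\omega_j(\xi)=0$ for every $j$ active for $i$, so $|a_i(\xi)|\leq r/\tau\leq1$. Lemma \ref{lem:graded}(iii) gives $\hat M_{2i,2i}\geq1/3$ for these $\alpha^\ell$ indices, and \eqref{eq:offdiag} finishes the proof.
\end{proof}

\subsection{From transport maps to a linear system}
It remains to realize the covariances of Proposition \ref{prop:count} as terminal covariances.

\begin{theorem}\label{thm:hard}(\textbf{Hardness of the convexity radius})
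Fix rational $\theta\in[0,1)$ and $\varepsilon\in(0,1-\theta)$. Consider systems with rational data, $A_k=I$, $S_w=I$, square invertible $G_k$, and $n_u=m=\lceil n^\theta\rceil$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $s^\star>1$, and hence $J$ is strongly convex, for every $\lambda>0$;
\item[(b)] $s^\star<m/n^{1-\varepsilon}<1$, and hence $J$ is not convex, for every $\lambda\geq1$.
\end{enumerate}
The reduction maps unsatisfiable formulas to (a) and satisfiable ones to (b). The statement remains true if we require $H_0H_0\T\succ0$. For $\theta>0$, it remains true if we instead require $N=1$.
\end{theorem}
\begin{proof}
By the theorem of H\aa stad and Zuckerman with $\beta=1/\ell$, it suffices to construct a system that satisfies (a) if $\alpha^\ell\leq q$, and (b) if $\alpha^\ell\geq p/q$.

\emph{The system.} Write $z(\xi)=c+\hat B\xi$ with $\hat B\in\R^{n\times\bar m}$. The first column of $\hat B$ is $h$, since $\psi_{i0}=1$. The columns of $\hat B$ are linearly independent. Indeed, if $\xi\neq0$, then $\omega(\xi)-\omega(0)\neq0$, and its image under $\Psi$ is nonzero by Lemma \ref{lem:isolate} and \eqref{eq:large}. Define
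\[
T:=I+\frac{\sqrt p-1}{p}\,hh\T,\qquad B:=T^{-1}\hat B.
\]
The matrix $T$ is rational because $\ell$ is even. It satisfies $Th=\sqrt p\,h$ and $T^2\preceq I+hh\T$. The first column of $B$ is the unit vector $g:=T^{-1}h$.

Choose $t_0=0$ or $t_0=\lceil n/m\rceil$. The ratio $\bar m/m$ is an integer; let $N:=t_0+\bar m/m$. Define input matrices with $m$ columns each by
\[
[B_{t_0},\dots,B_{N-1}]:=B,\qquad[B_0,\dots,B_{t_0-1}]:=[I,\,0]\quad\text{if }t_0>0.
\]
Then $\rank B_{N-1}=m$ and $H_{t_0}=B$. The first choice of $t_0$ gives $N=1$ when $\theta>0$, and the second gives $H_0H_0\T\succ0$.

Let $\hat L_N:=D^{1/2}$ and $\hat L_t:=D^{1/2}/N$ for $t<N$, except that the first column of $\hat L_{t_0}$ is replaced by $c$. Each $\hat L_t$ is lower triangular with nonzero diagonal, since $c_1=1/\delta$. Set $L_t:=T^{-1}\hat L_t$, take zero means, and let
\[
S_0:=L_0L_0\T,\qquad G_{t-1}:=L_t\quad(1\leq t\leq N),\qquad S_d:=\sigma^2\,TDT,\qquad\sigma:=\frac1{20mq^2}.
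\]
All dimensions and $\log(1/\delta)$ are polynomial in $q$. The data are therefore rational, of polynomial bit length, and computable in polynomial time.

For $\Sigma=\Sigma(V)$, put $\hat\Sigma:=T\Sigma T$ and $\hat M:=D\gm\hat\Sigma^{-1}$. Since the geometric mean commutes with congruences,
\begin{equation}\label{eq:congruence}
M(\Sigma)=\sigma\,T\hat MT.
\end{equation}
We have $TRT=D$, and the first column of $TZ_{t_0}=\hat L_{t_0}+\hat BV_{t_0}$ is $z(\xi)$ with $\xi=V_{t_0}e_1$. By \eqref{eq:Sigma}, every gain thus satisfies $\hat\Sigma\succeq D+z(\xi)z(\xi)\T$ for some $\xi$.

\emph{The case $\alpha^\ell\leq q$.} We use \eqref{eq:congruence}, $\hat M\preceq I$, Proposition \ref{prop:count}(i) and $\bar m\leq m+q$. For every $\Sigma\in\mathcal S$,
\[
\|M(\Sigma)\|=\sigma\|\hat M^{1/2}T^2\hat M^{1/2}\|\leq\sigma(1+h\T\hat Mh)\leq\sigma(2m+14q^2+3q+3)\leq1.
\]
Proposition \ref{prop:radius} gives $1/s^\star\leq\|\Lambda\|<1$ for every $\lambda>0$. This is (a).

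\emph{The case $\alpha^\ell\geq p/q$.} Take $\xi$ from Proposition \ref{prop:count}(ii). Let $V_{t_0}=\xi e_1\T$, and let $V_t=0$ for $t\neq t_0$. By \eqref{eq:Sigma},
\[
D\preceq\hat\Sigma\preceq D+N\cdot N^{-2}D+z(\xi)z(\xi)\T\preceq2D+z(\xi)z(\xi)\T.
\]
Hence $h\T\hat Mh\geq p/(3q)-1\geq n/(8q)$. The unit vector $g$ is a column of $H_0$, so for $\lambda\geq1$,
\[
\Lambda\succeq I-(I+gg\T)^{-1}=\tfrac12gg\T.
\]
Since $\rho(\Sigma)=\|M(\Sigma)^{1/2}\Lambda M(\Sigma)^{1/2}\|$, Proposition \ref{prop:radius} and \eqref{eq:congruence} give
\[
\frac1{s^\star}\geq\frac12\,g\T M(\Sigma)g=\frac\sigma2\,h\T\hat Mh\geq\frac{n}{320\,mq^3}.
\]
Finally, $n^\varepsilon\geq q^4>320q^3$. Together with \eqref{eq:large}, this gives (b).
\end{proof}

In particular, deciding convexity of $J$ is coNP-hard for one-step problems. Taking $\theta=0$ shows that it is also coNP-hard for controllable time-varying systems with a single input. The consequence for sufficient conditions is as follows.

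\begin{corollary}\label{cor:tests}
Consider any of the classes of systems in Theorem \ref{thm:hard}, with $\lambda=1$. Suppose that a test accepts only instances with convex $J$, and accepts every instance with $s^\star\geq n^{1-\varepsilon}/m$ once $n$ is large enough. If the test runs in polynomial time, then $\mathrm P=\mathrm{NP}$. If it runs in nondeterministic polynomial time, then $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:hard} with $\varepsilon/2$ in place of $\varepsilon$. For large $n$, the integer $C:=\lceil n^{1-\varepsilon}/m\rceil$ is at most $n^{1-\varepsilon/2}/m$. Replacing $S_d$ by $S_d/C^2$ multiplies $s^\star$ by $C$. The test must then accept in case (a) and reject in case (b). It therefore recognizes the unsatisfiable formulas.
\end{proof}

By Theorem \ref{thm:upper}, the condition $\sg\geq1$ accepts every instance with $s^\star\geq n/m$. So it is optimal on these classes up to the factor $n^\varepsilon$. The nondeterministic statement covers all certificates of polynomial bit length that can be verified in polynomial time, such as rational solutions of linear matrix inequalities.

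\begin{remark}\label{rem:conditioning}
The instances above have $\kappa=\delta^{-4(n-1)}$, so Theorem \ref{thm:hard} does not establish hardness in the strong sense. For a gap of this size, exponential ill conditioning is unavoidable unless $\mathrm P=\mathrm{NP}$. Indeed, if $\ln\kappa\leq n^{1-\varepsilon}$, then Theorem \ref{thm:upper} gives $s^\star/\sg\leq2+n^{1-\varepsilon}/(2m)$. For large $n$, computing $\sg$ then separates (a) from (b).
\end{remark}

\section{Conclusions}\label{s:conclusion}
We examined how far the convexity condition of \cite{BHB} can be improved, for nondegenerate noise and in the same parametrization. Replacing the L\"owner comparison by a geometric mean reduces the loss from an unbounded factor to the sharp factor $n/m$. When $m=\lceil n^\theta\rceil$ with fixed rational $\theta\in[0,1)$, improving this by a further power of $n$ is NP-hard. These bounds concern recognizing convexity in the gain, and do not affect the semidefinite reformulation of the control problem. Two questions remain open here: whether deciding convexity is still hard for well-conditioned data, and what its complexity is when both the horizon and the number of inputs are fixed.

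\section*{Appendix}
The two lemmas below supply the estimates on geometric means used in Sections \ref{s:upper} and \ref{s:lower}. The first is a standard consequence of \eqref{eq:max}.

\begin{lemma}\label{lem:compress}
Let $S,\Sigma\succ0$, and let $U$ have full column rank. Then
\[
S\gm\Sigma^{-1}\succeq U\big((U\T S^{-1}U)\gm(U\T\Sigma U)\big)^{-1}U\T.
\]
\end{lemma}
\begin{proof}
Let $P:=(U\T S^{-1}U)^{-1}$ and $Q:=(U\T\Sigma U)^{-1}$. The matrix $S^{-1/2}UPU\T S^{-1/2}$ is an orthogonal projector, so $UPU\T\preceq S$. Likewise $UQU\T\preceq\Sigma^{-1}$. The right-hand side of the claim equals $X:=U(P\gm Q)U\T$, and
\[
\begin{bmatrix}S&X\\X&\Sigma^{-1}\end{bmatrix}\succeq
\begin{bmatrix}U&0\\0&U\end{bmatrix}
\begin{bmatrix}P&P\gm Q\\P\gm Q&Q\end{bmatrix}
\begin{bmatrix}U&0\\0&U\end{bmatrix}\T\succeq0.
\]
Now apply \eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:graded}
Let $D$ be as in \eqref{eq:D}, let $\Sigma\succeq D$, and let $X:=D\gm\Sigma^{-1}$.
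\begin{enumerate}
\item[(i)] We have $X\preceq I$, $\|D^{1/2}XD^{-1/2}\|\leq1$, and $|X_{jk}|\leq\delta^{|j-k|}$ for all $j,k$.
\end{enumerate}
Suppose further that $n=2p$, $\delta\leq1/2$, $a\in\R^p$, and $z=(\delta^{-1},a_1,\dots,\delta^{-1},a_p)\T$.
\begin{enumerate}
\item[(ii)] If $\Sigma\succeq D+zz\T$, then $|a_i|\,X_{2i,2i}\leq4(1+\delta^2\|a\|_\infty)$ for all $i$.
\item[(iii)] If $\Sigma\preceq2D+zz\T$ and $|a_i|\leq1$, then $X_{2i,2i}\geq1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Monotonicity gives $X\preceq D\gm D^{-1}=I$. Next, $XDX\preceq X\Sigma X=D$, which is the norm bound. The $(j,k)$ entry of $D^{1/2}XD^{-1/2}$ is $\delta^{j-k}X_{jk}$, so $|X_{jk}|\leq\delta^{k-j}$. The symmetry of $X$ gives the last claim.

(ii) From $Xzz\T X\preceq X\Sigma X=D\preceq I$, we get $|z\T Xe_{2i}|\leq1$. Isolating the term $a_iX_{2i,2i}$ of this inner product and using (i),
\begin{align*}
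|a_i|\,X_{2i,2i}&\leq1+\sum_{j\text{ odd}}\delta^{|j-2i|-1}+\|a\|_\infty\sum_{j\text{ even},\ j\neq2i}\delta^{|j-2i|}\\
&\leq1+\frac{2}{1-\delta^2}\big(1+\delta^2\|a\|_\infty\big)\leq4\big(1+\delta^2\|a\|_\infty\big).
\end{align*}

(iii) Let $u:=e_{2i}-\delta a_ie_{2i-1}$. Then $z\T u=0$, and
\[
u\T\Sigma u\leq2u\T Du=2\delta^{4i}(1+a_i^2)\leq4\delta^{4i},\qquad
u\T D^{-1}u=\delta^{-4i}(1+\delta^4a_i^2)\leq2\delta^{-4i}.
\]
Lemma \ref{lem:compress} with $U=u$ gives $X\succeq uu\T/\sqrt8$. Hence $X_{2i,2i}\geq1/\sqrt8>1/3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BB20} I. M. Balci and E. Bakolas, ``Covariance steering of discrete-time stochastic linear systems based on distribution distance terminal costs,'' arXiv:2009.14252, 2020.

\bibitem{BHB} I. M. Balci, A. Halder, and E. Bakolas, ``On the convexity of discrete time covariance steering in stochastic linear systems with Wasserstein terminal cost,'' arXiv:2103.13579, 2021.

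\bibitem{HS} A. Hotz and R. E. Skelton, ``Covariance control theory,'' \emph{Int. J. Control}, vol. 46, pp. 13--32, 1987.

\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 1158--1169, 2016.

\bibitem{Bak} E. Bakolas, ``Finite-horizon covariance control for discrete-time stochastic linear systems subject to input constraints,'' \emph{Automatica}, vol. 91, pp. 61--68, 2018.

\bibitem{HW} A. Halder and E. D. B. Wendel, ``Finite horizon linear quadratic Gaussian density regulator with Wasserstein terminal cost,'' in \emph{Proc. American Control Conference}, 2016, pp. 7249--7254.

\bibitem{BB22} I. M. Balci and E. Bakolas, ``Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost,'' arXiv:2205.10740, 2022.

\bibitem{LRT} F. Liu, G. Rapakoulias, and P. Tsiotras, ``Optimal covariance steering for discrete-time linear stochastic systems,'' arXiv:2211.00618, 2022.

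\bibitem{LT} F. Liu and P. Tsiotras, ``Reachability and controllability analysis of the state covariance for linear stochastic systems,'' arXiv:2406.14740, 2024.

\bibitem{AOPT} A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, ``NP-hardness of deciding convexity of quartic polynomials and related problems,'' \emph{Math. Program.}, vol. 137, pp. 453--476, 2013.

\bibitem{BN} A. Ben-Tal and A. Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, vol. 12, pp. 811--833, 2002.

\bibitem{Has} J. H\aa stad, ``Clique is hard to approximate within $n^{1-\varepsilon}$,'' \emph{Acta Math.}, vol. 182, pp. 105--142, 1999.

\bibitem{Zuc} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory of Computing}, vol. 3, pp. 103--128, 2007.

\bibitem{AK} E. Amaldi and V. Kann, ``The complexity and approximability of finding maximum feasible subsystems of linear relations,'' \emph{Theoret. Comput. Sci.}, vol. 147, pp. 181--210, 1995.

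\bibitem{FR} U. Feige and D. Reichman, ``On the hardness of approximating Max-Satisfy,'' \emph{Inform. Process. Lett.}, vol. 97, pp. 31--35, 2006.

\bibitem{CGS} G. Carlier, A. Galichon, and F. Santambrogio, ``From Knothe's transport to Brenier's map and a continuation method for optimal transport,'' \emph{SIAM J. Math. Anal.}, vol. 41, pp. 2554--2576, 2010.

\bibitem{Bh} R. Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim, ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expo. Math.}, vol. 37, pp. 165--191, 2019.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\end{thebibliography}

\end{document}
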